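# Closer to Two, Barely Easier: $n^{\Omega(1/\log(1/\varepsilon))}$ Rounds for $(2-\varepsilon)$-Approximate Diameter and Radius in CONGEST

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves that for every constant $0<\varepsilon\le 1/2$, approximating the diameter or the radius of an unweighted undirected network within a factor of $2-\varepsilon$ requires $n^{\Omega(1/\log(1/\varepsilon))}$ rounds in the CONGEST model. The bounds are unconditional. They hold on sparse networks of constant diameter, and against randomized algorithms that are also allowed a constant additive error.

With such an error, the known distributed version of the Cairo–Grossi–Rizzi algorithm takes $n^{O(1/\log(1/\varepsilon))}+\widetilde O(D)$ rounds on networks of diameter $D$. The exponent of $n$ is therefore determined up to a constant factor for both problems. For the diameter, this factor tends to two: ratio $2-2^{-k}$ requires $\Omega(n^{1/(2k+6)}/\log n)$ rounds, while $\widetilde O(n^{1/(k+1)}+D)$ suffice.

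Both bounds use the *fading gadget*, which supplies short paths to all nodes of a construction while describing each node by only $O(\log(1/\varepsilon))$ symbols.

## 1 Introduction

This paper studies how accurately a network with bounded bandwidth can estimate its diameter and radius in a given time. We work in the CONGEST model, in which $n$ nodes exchange $O(\log n)$-bit messages with their neighbors in synchronous rounds.

The two ends of the trade-off are understood. One breadth-first search gives a 2-approximation in $O(D)$ rounds. Every constant ratio below $3/2$ requires $\widetilde\Omega(n)$ rounds, by the small-cut constructions of Abboud, Censor-Hillel, Khoury and Paz [1, 2]. In between, Ancona et al. [3, Theorem 1.9] implemented the algorithm of Cairo, Grossi and Rizzi [6]: for every integer $k\geq 1$, both parameters can be approximated with high probability within $2-2^{-k}$, up to a constant additive error, in $\widetilde O(n^{1/(k+1)}+D)$ rounds. They left the complexity of the ratios in $[3/2,2)$ open.

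This algorithm speeds up very slowly as the ratio approaches 2. At ratio $2-\varepsilon$, its exponent is about $1/\log(1/\varepsilon)$. Published lower bounds do not explain this behavior. For the diameter, they stop below ratio $11/6$ [11]. In the sequential setting, the Strong Exponential Time Hypothesis (SETH) gives a bound for every $\varepsilon$, but its exponent exceeds that of linear time by only $\Theta(\varepsilon)$ [8].

A reduction from communication complexity must encode many more input bits than there are edges in the cut between the players. Informally, two obstacles arise near ratio 2.

The first is that the network is unweighted. Two nodes can be brought within distance $D$ by adding a path, but the inner nodes of that path must then be brought close to everything else. This requires further paths, and the process has to stop while the graph is still small.

The second concerns the encoding. Suppose each bit controls one link of length $\varepsilon D$ whose loss nearly doubles the diameter. These links form a graph of girth $\Omega(1/\varepsilon)$, so $s$ cut nodes support only $s^{1+O(\varepsilon)}$ of them.

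We handle the first obstacle with the *fading gadget*. Each node carries a few tokens with heights, and a short path lowers the tokens of one endpoint while raising those of the other. Making room for a new token halves the heights that can be sustained, so only $O(\log(1/\varepsilon))$ distinct symbols coexist. For the second obstacle, we arrange that each path can cross the cut once before and once after it consults the input. It crosses at nodes whose descriptions are shorter than the index of an input bit.

### 1.1 Contributions

A $(\rho,c)$-approximation of a quantity $Z$ is a value $\widehat Z$ with $Z\le \widehat Z\le \rho Z+c$.

**Diameter.** Our first result shows that, for large $k$, the known running time cannot be improved by much more than a square root.

**Theorem 1.** *For all fixed integers $k\ge1$ and $c\ge0$, any randomized CONGEST algorithm for a $(2-2^{-k},c)$-approximation of the diameter requires $\Omega(n^{1/(2k+6)}/\log n)$ rounds, even on unweighted undirected networks with $O(n)$ edges and constant diameter.*

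The closest earlier work is by Grossman, Khoury and Paz [11]. Using generalized polygons, they proved bounds of $\widetilde\Omega(n^{1/3})$, $\widetilde\Omega(n^{1/4})$ and $\widetilde\Omega(n^{1/6})$ for ratios below $5/3$, $7/4$ and $11/6$, respectively. Their bounds remain stronger for $k\le2$ and do not apply for $k\ge3$.

**Radius.** A lower bound for the radius needs instances in which *every* node has large eccentricity. We obtain them from a three-party problem in which each candidate center has a short witness of whether it is good or bad, but the witnesses are expensive to find.

**Theorem 2.** *For all fixed integers $k\ge1$ and $c\ge0$, any randomized CONGEST algorithm for a $(2-2^{-k},c)$-approximation of the radius requires $\Omega(n^{1/(112k+226)}/\log n)$ rounds, even on unweighted undirected networks with $O(n)$ edges and constant diameter.*

**The trade-off.** Applying these theorems with $k=\lceil\log_2(1/\varepsilon)\rceil$, and the algorithm of [3] with $k=\lfloor\log_2(1/\varepsilon)\rfloor$, gives the following.

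**Corollary 1.** *Fix $0<\varepsilon\le1/2$ and allow a sufficiently large constant additive error. On unweighted undirected networks, a $(2-\varepsilon)$-approximation of the diameter or the radius can be computed in $n^{O(1/\log(1/\varepsilon))}+\widetilde O(D)$ randomized rounds, and requires $n^{\Omega(1/\log(1/\varepsilon))}$ rounds even when $D$ is constant. The constants in both exponents are absolute.*

**Roadmap.** Section 2 sets up the reductions, and Section 3 presents the common part of the two constructions. Sections 4 and 5 treat the diameter and the radius.

### 1.2 Additional Related Work

**Distributed distance computation.** Frischknecht, Holzer and Wattenhofer [10] proved the near-linear bound for the exact diameter. Ratio $3/2$ was achieved in $\widetilde O(\sqrt n+D)$ rounds in [12], and the hard instances below that ratio were sharpened in [5]. With edge weights, every constant ratio below 2 requires $\widetilde\Omega(n)$ rounds for both parameters [3, 13].

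**Sequential algorithms.** Dalirrooyfard, Li and Vassilevska Williams [8] showed under SETH that, on sparse graphs, ratios below $2-1/k$ require time $n^{1+1/(k-1)-o(1)}$. Their nodes are configurations of several stacks, and their short paths dismantle one configuration while building another. We borrow this viewpoint. Our halving of heights mirrors the analysis of [6], whose algorithm was recently derandomized in the sequential setting [15].

**Communication complexity.** Efron, Grossman and Khoury [9] introduced reductions from multi-party promise disjointness to CONGEST, and we use their framework. The Tribes function was applied to the weighted radius in [3]. Our three-party bound adapts the information-theoretic proofs for disjointness [4] and Tribes [14]. Hard promise problems with short witnesses for both answers appear in the work of Klauck [16].

## 2 Preliminaries

### 2.1 Computational Model and Graph Parameters

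Networks are connected, unweighted and undirected. The *eccentricity* of a node is its largest distance to another node. The *diameter* and the *radius* are the largest and the smallest eccentricity. An algorithm must give every node a valid estimate with probability at least $2/3$.

We write $[N]=\{1,\dots,N\}$. The integers $k\ge1$ and $c\ge0$ are fixed from now on, and hidden multiplicative constants may depend on them. Set
$$L=2^k,\qquad H=2L,\qquad p=2^k(c+5).$$

### 2.2 Communication Complexity

Each of $t$ players holds a private input, and the players communicate by writing on a shared blackboard. The cost of a protocol is the largest number of bits it writes. Protocols are randomized and may err with probability $1/3$.

In *promise disjointness*, the inputs are subsets $X_1,\dots,X_t$ of a universe of size $K$. Either they are pairwise disjoint, or some element lies in all of them. Distinguishing these cases costs $\Omega(K/(t\log t))$ bits [7]; see also [9, Theorem 3].

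### 2.3 Lower Bound Graphs

**Definition 1.** Consider a $t$-party promise problem with two possible answers. A *family of lower bound graphs* assigns to each input a connected graph on a fixed node set $V_1\,\dot\cup\cdots\dot\cup\,V_t$, so that:

1. The edges inside $V_j$ depend only on the input of player $j$.
2. The set $C$ of edges between different parts, called the *cut*, is fixed.
3. For some $\lambda$, the graph parameter is at most $\lambda$ on inputs with one answer, and exceeds $(2-2^{-k})\lambda+c$ on inputs with the other.

**Lemma 1** (see [1, 9]). *If the problem costs $\Gamma$ bits and has such a family, then a $(2-2^{-k},c)$-approximation of the parameter requires $\Omega(\Gamma/(|C|\log n))$ rounds.*

*Proof.* Player $j$ simulates $V_j$ and writes the messages that leave it on the blackboard. A round costs $O(|C|\log n)$ bits, and the estimate determines the answer. ∎

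## 3 The Fading-Gadget Construction

The nodes of both constructions are named by *states*, which are built from tokens with integer heights. The following invariant keeps their descriptions short.

**Definition 2.** A finite multiset of numbers is *$w$-thin* if, for every integer $j\ge0$, at most $wj$ of its members exceed $H/2^j$.

Decreasing or deleting members preserves thinness. So does the operation that occurs along our paths.

**Lemma 2 (Halving).** *Let $0\le d\le H$. In a $w$-thin multiset, replace each member $x$ by a number at most $\max\{x-d,\,x/2\}$, and add at most $w$ numbers, each at most $d$. The result is $w$-thin.*

*Proof.* Let $\theta=H/2^j$. If $d\le\theta$, no added number exceeds $\theta$, and an old member that exceeds $\theta$ now also did so before.

If $d>\theta$, then $j\ge1$, and an old member that exceeds $\theta$ now exceeded $2\theta$ before. There are at most $w(j-1)$ such members, and at most $w$ new ones. ∎

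**From states to networks.** There are $O(1)$ players. Each has a fixed set of states and a fixed set of *links*, which are pairs of its states. The player's input determines whether each of its links is *intact* or *broken*. Some states are designated *shared*. We build the network by stretching links into paths, as in [1].

- Each player gets a *state node* for each of its states.
- Each link becomes a path of $p$ edges, with new inner nodes belonging to that player. If the link is broken, the $(p/2)$-th edge of the path is deleted.
- The nodes of different players for the same shared state are joined pairwise by single edges. These edges form the cut.

To reach a prescribed number of nodes, we may attach leaves to one state node.

**Claim 1.** *The network has $O(n)$ edges, and the cut has $O(1)$ edges per shared state. Moreover:*

*(a) Every node is within distance $p/2$ of a state node.*

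*(b) If a function $g$ on states changes by at most 1 across every intact link, then every path between nodes of states $u$ and $v$ has length at least $p\,|g(u)-g(v)|$.*

*Proof.* The counts and (a) are immediate. For (b), a simple path between state nodes consists of whole intact links and cut edges, and cut edges do not change the state. ∎

## 4 A Lower Bound for the Diameter

We reduce from promise disjointness with $t=k+4$ players. Each element of the universe will have two endpoints. They are about $H$ links apart when the sets are disjoint, and at least $2H$ links apart when all the sets contain that element.

**The fixed graph construction.** Let $N$ be large and $M=N^{k+2}$. The universe consists of the *items* $(a,m,b)\in[N]\times[M]\times[N]$. Fixing $a$ gives a *row*, fixing $b$ gives a *column*, and fixing $m$ gives a *page*. Rows and columns are called *lines*.

A *coarse token* $\langle \ell;q\rangle$ has a line $\ell$ and an integer height $q\le H$, possibly negative. It acts on the items of $\ell$. A *fine token* $\langle\ell,m;q\rangle$ acts only on the items of $\ell$ in page $m$.

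The *profile* of a list of tokens is a function $h$ on items. Start with $h=0$ and process the list from left to right. On the items on which it acts, a token of height $q$ performs
$$h\leftarrow\min\{h,-q\}\ \text{ if its line is a row},\qquad h\leftarrow\max\{h,q\}\ \text{ if its line is a column}.$$

If the heights in the list are $q_1,q_2,\dots$, the *life* of the $i$-th token is
$$\lambda_i=\tfrac12\Big(q_i+\max_{j\le i}q_j\Big).$$
Note that $\lambda_i\ge q_i$. The life of a line occurring in the list is the largest life of its tokens.

**Claim 2.** *(a) Changing every height by at most 1 changes every value of the profile by at most 1.*

*(b) Let $\mu_i=\max\{0,q_1,\dots,q_{i-1}\}$. If $q_i\le-\mu_i$, then the $i$-th token has no effect. This holds in particular if $\lambda_i\le0$.*

*Proof.* Part (a) follows by induction along the list. By another induction, $|h|\le\mu_i$ just before the $i$-th token, which gives the first assertion of (b). Finally, $\lambda_i\le0$ implies $q_i\le0$ and $q_i\le-q_j$ for all $j<i$. ∎

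A list is *legal* if it satisfies three conditions.

- **(L1)** Only its last token may be fine.
- **(L2)** Every coarse token has height at most $L$. If there is a fine token of height $r$, every coarse token also has height at most $H-r$.
- **(L3)** The lives of its lines form a 1-thin multiset.

A *state* is the profile of a legal list, and every player has all the states. A state is *shared* if it is the profile of a legal list without a fine token, or of a single fine token.

A state is *described* by a collection of lines and pages if its value at an item depends only on which of them contain the item. Two distinct states form a *link* if both are described by one collection of at most $k+4$ lines and one page.

**Claim 3.** *Every state is the profile of a legal list with at most $k+3$ lines. There are $O(N^{k+3})$ shared states, and $O(N^{2k+6})$ states and links.*

*Proof.* Repeatedly delete a token of nonpositive life. This preserves the profile by Claim 2(b). It also preserves legality, since no life increases. All remaining lives are at least $1/2>H/2^{k+3}$, so (L3) leaves at most $k+3$ lines.

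Profiles take integer values in $[-H,H]$, so a collection of $O(1)$ lines and pages describes $O(1)$ states. Hence there are $O(N^{k+3}+NM)$ shared states, and $O(N^{k+4}M)$ states and links. ∎

**Edges corresponding to the inputs.** The *toll* of a link $\{h,h'\}$ is the set of items $i$ with $|h(i)-h'(i)|>1$. The link is intact for player $j$ exactly when its toll is disjoint from $X_j$.

Write $u{\downarrow}d$ for the list $u$ with every height decreased by $d\ge0$. This operation preserves legality. Lowering by one unit at a time leads from any state to the shared state 0 in at most $H$ steps, all with empty tolls. Thus the network is always connected and has constant diameter.

The next lemma is the main step. Any two states are joined by a short walk whose only toll is small and is paid between two shared states.

**Lemma 3.** *For any two states, there is a sequence of states $h_0,\dots,h_H$ from one of them to the other, and an index $s\le L$, such that:*

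1. *Consecutive states are equal or linked.*
2. *The states $h_s$ and $h_L$ are shared.*
3. *All tolls are empty, except possibly one toll of at most $k+3$ items between $h_s$ and $h_L$.*

*Proof.* Represent the states by legal lists $u$ and $v$ with at most $k+3$ lines each.

If all heights in both lists are at most $L$, use $u{\downarrow}\tau$ for $\tau\le L$ and $v{\downarrow}(H-\tau)$ for $\tau\ge L$. Both have profile 0 at $\tau=L$. All tolls are empty, and we take $s=L$.

Otherwise, let $r>L$ be the largest height in the two lists. By exchanging $u$ and $v$, assume that it occurs in $u$. By (L2), it belongs to a fine token. The construction is symmetric under exchanging rows with columns and negating profiles, so assume this token is $\langle a,m;r\rangle$ for a row $a$. Put $s=H-r<L$.

Write $v=v'\,\langle\ell,m';q\rangle$, where $v'$ consists of coarse tokens. If $v$ has no fine token, put $v'=v$ and omit the displayed tokens on $\ell$ below. With $d=H-\tau$, define
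$$
\begin{aligned}
A_\tau&=\langle a;\tau-s\rangle\ \ (v'{\downarrow}d)\ \ \langle\ell;q-d\rangle\ \ \langle a,m;r-\tau\rangle &&(s\le\tau\le L),\\
B_\tau&=\langle a;r-\tau\rangle\ \ (v'{\downarrow}d)\ \ \langle\ell;q-\tau\rangle\ \ \langle\ell,m';q-d\rangle &&(L\le\tau\le H).
\end{aligned}
$$
Let $h_\tau$ be the profile of $u{\downarrow}\tau$ for $\tau\le s$, of $A_\tau$ for $s<\tau<L$, and of $B_\tau$ for $\tau\ge L$.

*Conditions (L1) and (L2).* The first is clear. All heights in $v$ are at most $r$, so every coarse height in $A_\tau$ is at most $r-d=\tau-s$. This is at most $L$, and at most $H-(r-\tau)=\tau+s$.

In $B_\tau$, the two new coarse heights are at most $d$. We have $d\le L$ and $d\le H-(q-d)$. The tokens of $v'{\downarrow}d$ inherit (L2) from $v$.

*Condition (L3).* Consider the list $W=\langle a;d\rangle\,(v{\downarrow}d)$. Its first token has life $d$. A token with height $q_i$ and life $\lambda_i$ in $v$ has life
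$$\max\{q_i/2,\ \lambda_i-d\}\le\max\{\lambda_i/2,\ \lambda_i-d\}$$
in $W$. By Lemma 2, $W$ satisfies (L3). If row $a$ already occurs in $v$, two members of the multiset are replaced by their maximum, which preserves thinness.

It remains to see that no line has a larger life in $A_\tau$ or $B_\tau$ than in $W$. In both lists, the first token has height at most $d$, and the tokens taken from $v$ have the same heights as in $W$. The extra token of $A_\tau$ comes last and lies on row $a$. Its life is at most $d$, because all heights in $A_\tau$ are at most $d$.

The extra token $\langle\ell;q-\tau\rangle$ of $B_\tau$ immediately precedes a token on the same line with height $q-d\ge q-\tau$. It neither changes nor exceeds that token's life. Thus all the lists are legal.

*The two ends.* In both $u{\downarrow}s$ and $A_s$, every coarse height is nonpositive. Both lists therefore have the profile of the single token $\langle a,m;r-s\rangle$, and $h_s$ is shared.

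In $B_H$, the first token has nonpositive height and no effect. The token $\langle\ell;q-H\rangle$ has no effect either, by Claim 2(b) and condition (L2) for $v$. Hence $h_H$ is the profile of $v$.

*The middle.* Let
$$Z=\langle a;r-L\rangle\ (v'{\downarrow}L)\ \langle\ell;q-L\rangle.$$
The fine token of $B_L$ is redundant, so $h_L$ is the profile of the legal list $Z$ and is shared. Since $L-s=r-L$, we also have $A_L=Z\,\langle a,m;r-L\rangle$. Put
$$T=\{(a,m,b):\text{column } b\text{ occurs in }v\},\qquad |T|\le k+3.$$
On an item $(a,m,b)\notin T$, only row tokens of $Z$ act, and the first already makes the value $-(r-L)$. The last token of $A_L$ then has no effect. Thus the profiles of $A_L$ and $Z$ agree outside $T$.

By Claim 2(a), the step from $h_{L-1}$ to $h_L$ has its toll inside $T$, and all other tolls are empty. Each step is described by one page together with either the lines of $u$, or row $a$ and the lines of $v$. So consecutive states are equal or linked. ∎

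**Lemma 4.** *If $X_1,\dots,X_t$ are pairwise disjoint, the diameter is at most $(H+1)p+2$. If they have a common item, it is at least $2Hp$.*

*Proof.* Suppose the sets are pairwise disjoint. Take two state nodes and the sequence of Lemma 3. Its exceptional toll meets at most $k+3$ of the $k+4$ sets, so some player $j$ has every link of the sequence intact.

Walk from $h_0$ to $h_s$ in the part containing the first node, and cross to player $j$. Continue to $h_L$, cross to the part containing the second node, and finish there. The length is at most $Hp+2$. For arbitrary nodes, Claim 1(a) adds at most $p$.

Now suppose $i=(a,m,b)$ lies in all the sets. Then $h\mapsto h(i)$ changes by at most 1 across every intact link. It equals $-H$ on the profile of the row token $\langle a,m;H\rangle$, and $H$ on the profile of the column token $\langle b,m;H\rangle$. Claim 1(b) gives the bound. ∎

**Proof of Theorem 1.** Since $(2-2^{-k})(H+1)=2H-2^{-k}$, we have
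$$(2-2^{-k})\big((H+1)p+2\big)+c\ \le\ 2Hp-(c+5)+4+c\ <\ 2Hp.$$
Lemma 4 therefore gives a family of lower bound graphs. For any large $n$, Claim 3 lets us take $N=\Theta(n^{1/(2k+6)})$ and pad to $n$ nodes. There are $N^{k+4}$ items and $O(N^{k+3})$ cut edges, so Lemma 1 gives $\Omega(N/\log n)$ rounds. ∎

## 5 A Lower Bound for the Radius

The network in this section has many candidate centers. When none of them is a center, every node must be far from some target. This includes nodes halfway along our paths, which are close to many candidates at once. We use one part of the input to keep single candidates far from their targets, and another part to do so for whole classes of candidates.

### 5.1 A Three-Party Problem

The input has $S$ blocks. In block $\alpha$, players 1 and 2 hold sets $X^1_\alpha,X^2_\alpha\subseteq[N]$, and each player $j\in\{1,2,3\}$ holds a set $U^j_\alpha\subseteq[N]$. The block is

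- *bad* if $X^1_\alpha\cap X^2_\alpha\ne\emptyset$ and $U^1_\alpha,U^2_\alpha,U^3_\alpha$ are pairwise disjoint;
- *good* if $X^1_\alpha\cap X^2_\alpha=\emptyset$ and $U^1_\alpha\cap U^2_\alpha\cap U^3_\alpha\ne\emptyset$.

An input is *all-bad* if all its blocks are bad.

**Lemma 5.** *For $N\ge2$, distinguishing all-bad inputs from inputs with a good block costs $\Omega(SN)$ bits.*

*Proof.* Regard the output and any public coins as part of the transcript. The probability of a transcript is a product of one factor per player, each depending only on that player's input. This remains true if the players privately sample parts of their inputs. We use two consequences, with distances measured in total variation.

(i) *If changing the input of player $j$ alone moves the transcript distribution by $\gamma_j$, then making these changes together moves it by at most $\sum_j\gamma_j$.*

Indeed, let $\rho_j$ be the ratio of player $j$'s new factor to its old one. Under the old distribution, $\gamma_j=\mathbb E(1-\rho_j)_+$. Moreover, $(1-\prod_j\rho_j)_+\le\sum_j(1-\rho_j)_+$.

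(ii) *If changing the inputs of players 1 and 2 together moves the distribution by $\gamma$, then player 2's change alone moves it by at most $2\sqrt\gamma$.*

This is the Z-lemma of [4]. Let $f,f'$ be the old and new factors of player 1, multiplied by the factor of player 3. Let $g,g'$ be those of player 2. For $\eta(P,P')=1-\sum\sqrt{PP'}$, the inequality of arithmetic and geometric means gives
$$\eta(fg,fg')+\eta(f'g,f'g')=2-\sum(f+f')\sqrt{gg'}\le2\,\eta(fg,f'g').$$
Total variation lies between $\eta$ and $\sqrt{2\eta}$, which proves (ii).

Now draw an all-bad input as follows. Each block has $N$ positions in the $X$-sets and $N$ positions in the $U$-sets. In each block, *plant* one uniformly random $X$-position in both $X$-sets. Give every other $X$-position a uniform *owner* in $\{1,2\}$, and every $U$-position a uniform owner in $\{1,2,3\}$. An independent fair bit decides whether the owner's set contains the position, and no other player's set contains it.

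Let $\omega$ record the planted positions and the owners. Given $\omega$, the bits are independent. In each block, randomly match the $N-1$ owned $X$-positions to distinct $U$-positions. For a protocol of cost $\Gamma$, the mutual informations between the matched pairs of bits and the transcript, given $\omega$, sum to at most $\Gamma$. So for a random block, owned $X$-position and $U$-position, this information is at most $\delta=\Gamma/(S(N-1))$ on average. We may assume $\delta\le1$.

By averaging, fix a block, two $X$-positions $b,b'$ of which one is planted, a $U$-position $e$, and the rest of $\omega$, so that the average remains at most $\delta$. Twelve equally likely choices remain: which of $b,b'$ is planted, who owns the other, and who owns $e$. For each choice, the information is at most $12\delta$. By Pinsker's inequality, the four values of the two bits then give transcript distributions within $O(\sqrt\delta)$ of one another.

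Treat the bits at all other positions as private coins. Write $(x,x',E)$ for the transcript distribution when players 1 and 2 hold the subsets $x$ and $x'$ of $\{b,b'\}$, and $E$ is the set of players holding $e$. Write $\approx$ for distance $O(\delta^{1/4})$.

We have shown that $(b,b,\emptyset)$ is within $O(\sqrt\delta)$ of
$$(bb',b,\emptyset),\qquad(b,bb',\emptyset),\qquad(b,b,\{j\})\quad(j=1,2,3),$$
and the same holds with $b$ and $b'$ exchanged. By (i), both $(b,b,\emptyset)$ and $(b',b',\emptyset)$ are within $O(\sqrt\delta)$ of $(bb',bb',\emptyset)$. Hence $(b,b,\emptyset)$ is within $O(\sqrt\delta)$ of $(b',b',\{2\})$, and (ii) gives
$$(b,b,\emptyset)\approx(b,b',\{2\}).$$
Using (i), combine this change by player 2 with players 1 and 3 taking $e$:
$$(b,b,\emptyset)\approx(b,b',\{1,2,3\}).$$
The left side comes from all-bad inputs, and the right side from inputs with a good block. Their distance is at least $1/3$, so $\delta=\Omega(1)$. ∎

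### 5.2 The Lower Bound Graphs

**The fixed graph construction.** Put $\kappa=2(k+2)$ and $J=2\kappa+1$. Let $Q$ be a large prime and $N=\lfloor\sqrt Q\rfloor$. The blocks, which are also the *candidates*, are the points $\alpha\in\mathbb F_Q^7$. Choose distinct elements $z_{e,j}\in\mathbb F_Q$ for $(e,j)\in[N]\times[J]$. There are three kinds of *classes* of candidates:

- the *singletons* $\{\alpha\}$;
- the *bundles* $\beta(\alpha)$, each consisting of all points that agree with $\alpha$ in the first three coordinates;
- the *rails* $\{\alpha+\xi(1,z_{e,j},z_{e,j}^2,0,0,0,0):\xi\in\mathbb F_Q\}$, where $e$ is called the *label* of the rail.

There are $Q^3$ bundles and $NJQ^6$ rails, so there are $O(Q^7)$ classes.

**Claim 4.** *For every candidate $\alpha$, label $e$, and set $\Sigma$ of at most $\kappa$ classes, some rail through $\alpha$ with label $e$ meets the classes of $\Sigma$ in no point other than $\alpha$.*

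*Proof.* Project onto the first three coordinates. This map is injective on rails. A class projects to a point or a line, so its image lies in a plane through the image of $\alpha$. If a rail through $\alpha$ meets the class elsewhere, its direction is parallel to this plane. Any three of the directions $(1,z,z^2)$ are linearly independent. Thus each class excludes at most two of the $J>2\kappa$ rails. ∎

In this section, a *token* is a class together with a height in $[H]$. A *state* is a tuple $(F,b,y,\Sigma)$, where:

- $F$ is a multiset of tokens whose heights are 2-thin. At most one token is higher than $L$, and such a token must be a singleton.
- $b\in[N]$, and $y$ is an integer in $[-H,H]$.
- $\Sigma$ is a set of at most $\kappa$ classes.

Since $1>H/2^{k+2}$, a state has at most $\kappa$ tokens. In formulas, tokens of nonpositive height are dropped, and a value $y<-H$ is read as $-H$. As before, $F{\downarrow}d$ lowers all heights by $d$.

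Players 1 and 2 have all states with $\Sigma=\emptyset$. Player 3 has all states with no token higher than $L$. Any two distinct states of a player form a link.

The *pure state* $[\alpha]$ has the single token $(\{\alpha\},H)$, with $b=1$, $y=-H$ and $\Sigma=\emptyset$. The shared states are the pure states, and the states with $\Sigma=\emptyset$ whose tokens are either at most two bundles or exactly one rail. Their number is
$$O(Q^7+Q^6N+NJQ^6\cdot N)=O(Q^7).$$

Take two copies, called *sheets*, of the network of Section 3, and identify corresponding nodes of pure states. Claim 1 continues to hold.

**Edges corresponding to the inputs.** We first attach potentials to an arbitrary all-bad input. Let $b_\alpha=\min(X^1_\alpha\cap X^2_\alpha)$. A class *touches* each of its members, with one exception: a rail with label $e$ does not touch $\alpha$ if $e\in U^3_\alpha$.

For a state $u=(F,b,y,\Sigma)$, let $r_\alpha(u)$ be the largest height of a token whose class touches $\alpha$, or 0 if there is none. The *potential* $g_\alpha(u)$ is the maximum of those of the following terms that apply:
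$$-r_\alpha(u)\ \ \text{(always)},\qquad y\ \ \text{(if } b=b_\alpha),\qquad y-L\ \ \text{(if }\alpha\in\textstyle\bigcup\Sigma).$$
In particular, $g_\alpha([\alpha])=-H$.

For the actual input, a link of player $j$ is intact if every $g_\alpha$ changes by at most 1 across it, under *every* all-bad input that agrees with player $j$'s input. This rule depends only on player $j$'s input. We say that two states *look alike* to player $j$ if their potentials are equal under all such inputs.

Changing all heights and $y$ by at most 1 changes each potential by at most 1, so such links are always intact. Every state can therefore be lowered in $O(1)$ steps to a state with no tokens and $y=-H$. All these states have zero potentials, and one of them is shared by all three players. Thus the network is connected and has constant diameter.

**Lemma 6.** *If the input is all-bad, the radius is at least $(2H-\frac12)p$.*

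*Proof.* Use the potentials of the actual input. Each changes by at most 1 across every intact link.

Consider a node of a state $u$, and let $\Sigma$ be the set of classes of its tokens. If $u$ has a singleton token $\{\alpha'\}$ higher than $L$, put $b=b_{\alpha'}$. Otherwise choose $b$ arbitrarily. Let $w=(\emptyset,b,H,\Sigma)$, which is a state of player 3.

We have $g_\alpha(w)\ge0$ for all $\alpha$, and $g_\alpha(w)\ge L$ for $\alpha\in\bigcup\Sigma$. If $\alpha'$ exists, then $g_{\alpha'}(w)=H$. Hence $g_\alpha(w)\ge r_\alpha(u)\ge-g_\alpha(u)$ for every $\alpha$.

Take the node of $w$ in the other sheet, or in either sheet if $u$ is pure. Every path to it from the node of $u$ contains a node of some pure state $[\alpha]$. By Claim 1(b), the path has length at least
$$p\,(g_\alpha(u)+H)+p\,(g_\alpha(w)+H)\ge2Hp.$$
So every state node has eccentricity at least $2Hp$, and Claim 1(a) handles the other nodes. ∎

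**Lemma 7.** *If some block $\alpha$ is good, the radius is at most $(H+\frac12)p+2$.*

*Proof.* By Claim 1(a), it suffices to reach every state node from player 1's node $[\alpha]$ within distance $Hp+2$. Let the target be the state $v=(F,b,y,\Sigma)$ of player $j$. We work inside its sheet.

Since the block is good, there is a player $i\in\{1,2\}$ with $b\notin X^i_\alpha$, and an element $e$ common to all three sets $U_\alpha^1,U_\alpha^2,U_\alpha^3$. If $j\ne3$, let $K=\beta(\alpha)$. If $j=3$, let $K$ be the rail given by Claim 4 for $\alpha$, $e$ and $\Sigma$.

Let $(\{\alpha'\},q)$ be the token of $F$ higher than $L$. If there is none, as is always the case for $j=3$, omit the tokens on $\beta(\alpha')$ below. With $d=H-\tau$, define
$$
\begin{aligned}
A_\tau&=\big(\{(\{\alpha\},d),\,(K,\tau),\,(\beta(\alpha'),q-d)\},\ b,\ y-d,\ \emptyset\big)&&(0\le\tau\le L),\\
Z&=\big(\{(K,L),\,(\beta(\alpha'),q-L)\},\ b,\ y-L,\ \emptyset\big),\\
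B_\tau&=\big(\{(K,d),\,(\beta(\alpha'),q-\tau)\}\cup F{\downarrow}d,\ b,\ y-d,\ \Sigma\big)&&(L\le\tau\le H).
\end{aligned}
$$

Each $A_\tau$ has at most three tokens, of which only the singleton can exceed $L$. It is therefore a state of player $i$. Each $B_\tau$ adds at most two tokens of height at most $d\le L$ to $F{\downarrow}d$. By Lemma 2, it is a state of player $j$. The state $Z$ is shared by all three players, and $B_H=v$.

We verify that the pieces fit together.

*The states $[\alpha]$ and $A_0$ look alike to player $i$.* They have the same token. In an all-bad input consistent with this player's input, $b_\alpha\in X^i_\alpha$, so $b\ne b_\alpha$. Thus $g_\alpha=-H$ on both states. All other potentials are 0 on both, since $y-H\le0$.

*The states $A_L$ and $Z$ look alike to player $i$.* They differ only in the token $(\{\alpha\},L)$, which is redundant if $K$ touches $\alpha$. A bundle always does. If $K$ is a rail, then $e\in U^i_\alpha$ forces $e\notin U^3_\alpha$ in every consistent all-bad input, so $K$ again touches $\alpha$.

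*The states $Z$ and $B_L$ look alike to player $j$.* The only possible token of $F{\downarrow}L$ is $(\{\alpha'\},q-L)$, which is redundant next to $(\beta(\alpha'),q-L)$. This settles the case $j\ne3$, where $\Sigma=\emptyset$.

If $j=3$, the only token of either state is $(K,L)$. This rail touches no member of $\bigcup\Sigma$: it contains none except possibly $\alpha$, and $e\in U^3_\alpha$ in every consistent input. So the first term of the potential is 0 for those members. The term contributed by $\Sigma$ is nonpositive, since $y-2L\le0$, and it changes nothing.

It follows that
$$[\alpha],A_1,\dots,A_{L-1},Z\qquad\text{and}\qquad Z,B_{L+1},\dots,B_H$$
are walks along intact links of players $i$ and $j$, respectively, once repeated states are skipped. Together with at most two cut edges, they have length at most $Hp+2$. ∎

**Proof of Theorem 2.** Since $(2-2^{-k})(H+\frac12)<2H-1$ and $p/2\ge c+5$, we have
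$$(2-2^{-k})\big((H+\tfrac12)p+2\big)+c\ <\ (2H-1)p+4+c\ <\ (2H-\tfrac12)p.$$
Lemmas 6 and 7 therefore give a family of lower bound graphs.

There are $O(Q^{14\kappa}N)$ states, so the number of links, and hence of nodes, is $O(Q^{28\kappa+1})=O(Q^{56k+113})$. For any large $n$, Bertrand's postulate provides a suitable prime $Q=\Theta(n^{1/(56k+113)})$, and we pad to $n$ nodes.

By Lemma 5, the communication cost is $\Omega(Q^7N)$, while the cut has $O(Q^7)$ edges. Lemma 1 gives $\Omega(N/\log n)$ rounds, where $N=\Theta(n^{1/(112k+226)})$. ∎

## 6 Discussion

We showed that the logarithmic dependence on $1/\varepsilon$ in the Cairo–Grossi–Rizzi trade-off is unavoidable in CONGEST, for both the diameter and the radius.

The leading constant of the exponent remains open. For the diameter at ratio $2-2^{-k}$, the exponent lies between $1/(2k+6)$ and $1/(k+1)$. Our factor of two has a specific source: the cut holds states with about $k$ lines, so a page must carry about $k$ symbols as well, and some states carry both. We made no attempt to optimize the constant for the radius.

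Our bounds concern ratios near 2. They do not settle the complexity at ratio exactly $3/2$, which was asked in [1].
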